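# Deciding Distribution Equivalence and Algebraic Equivalence for Cyclic and Acyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two directed graphs are distribution equivalent if their linear Gaussian models generate the same distributions. When cycles are allowed, the standard characterization of this relation, due to Ghassami, Yang, Kiyavash and Zhang, asks for sequences of support rotations between the two graphs. We show that this condition is not necessary, already on four vertices. We then determine the exact complexity of the problem. Distribution equivalence is complete for $\forall\exists\mathbb{R}$, the universal-existential theory of the reals, even for graphs that differ in one edge. Hence, unless NP = coNP, no system of efficiently checkable moves characterizes it with sequences of polynomial length. The difficulty comes from inequality constraints: we give a necessary and sufficient condition for two arbitrary directed graphs to impose the same polynomial equalities, and we test it in randomized polynomial time.

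## 1. Introduction

A causal graph can be learned from observational data only up to graphs that explain the same data. A description of these graphs is therefore needed to interpret and to evaluate any structure learning method. For directed acyclic graphs (DAGs) the description is classical. Two DAGs are equivalent exactly when they share their skeleton and v-structures (Verma & Pearl, 1991), and then a short sequence of covered edge reversals joins them (Chickering, 1995).

Systems with feedback call for directed graphs (DGs) with cycles, whose models are not determined by conditional independences. For linear Gaussian DGs, Ghassami et al. (2020) proposed to compare the full sets of distributions. Their main theorem states that two DGs generate the same set if and only if the support matrix of each can be carried into that of the other by three kinds of two-column operations, derived from Givens rotations. This turns the question into a search, and one would like to improve the search to an efficient test.

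In this paper we show that the theorem is false as stated, we determine how hard equivalence really is, and we identify a part of it that can be decided efficiently for all DGs. Our contributions are as follows.

- For every $p\ge4$ we give two equivalent DGs on $p$ vertices that violate the rotation criterion. No sequence of equivalence-preserving replacements of fewer than $p$ columns at a time joins them (Section 3).
- Our main result is that distribution equivalence is $\forall\exists\mathbb{R}$-complete. This holds whether the sets of distributions or their closures are compared, and for graphs that differ in one edge (Section 4).
- We characterize when two DGs, cyclic or acyclic, have the same polynomial equality constraints. The criterion yields a randomized polynomial-time test that uses only linear algebra (Section 5).

### 1.1 Related Work

Markov equivalence of cyclic DGs is decidable in polynomial time (Richardson, 1996; Claassen & Mooij, 2023). For linear Gaussian models, Améndola et al. (2020) and Johnson & Semnani (2025) gave sufficient conditions for equivalence up to closure. The latter work cites the theorem of Ghassami et al. (2020) as the only known characterization in the cyclic case. Dai et al. (2026) characterized equivalence for linear non-Gaussian models. Dörfler et al. (2024) related parameter identifiability, a different problem, to the theory of the reals.

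Algebraic equivalence was introduced by van Ommen & Mooij (2017). The closest algorithm to ours is the randomized test of van Ommen (2024) for bow-free acyclic mixed graphs. It allows confounding, which we do not, but it relies on recovering the parameters by rational formulas, which is impossible for general DGs. Drton et al. (2023) used Jacobian matroids to separate cyclic models with equal noise variances. Our test combines the classical biduality theorem with the idea of recovering summands from a tangent space, which is familiar from tensor identifiability (Chiantini & Ottaviani, 2012).

Drton & Yu (2010) studied the cones of matrices $XX^\top$ with prescribed column supports. Our counterexample uses the fact that the edges of a cycle can absorb an extra diagonal term, which is essentially contained in their analysis of cycles. Encoding polynomial equations by linear dependences, as we do in Section 4, is in the tradition of Mnëv (1988).

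We know of no earlier hardness result for equivalence of linear Gaussian DGs, and of no efficient test of algebraic equivalence for all DGs.

## 2. Distribution Equivalence

A DG $G$ has $p$ vertices and no self-loops; 2-cycles are allowed. Its model is $x=B^\top x+\varepsilon$, where $B_{ij}=0$ unless $i\to j$, the matrix $I-B$ is invertible, and $\varepsilon\sim\mathcal N(0,\Omega)$ with $\Omega$ positive diagonal. The precision matrix of $x$ is $QQ^\top$ with $Q=(I-B)\Omega^{-1/2}$.

Let $\mathrm{fa}(j)$ consist of $j$ and its parents. Let $L_G$ be the linear space of $p\times p$ matrices whose $j$-th column is supported in $\mathrm{fa}(j)$ for every $j$. Column signs do not affect $QQ^\top$, so the *distribution set* of $G$ is
$$\Theta(G)=\{QQ^\top: Q\in L_G\text{ invertible},\ Q_{jj}\ne0\text{ for all }j\}.$$

**Definition 1 (Equivalence).** DGs $G$ and $H$ on the same vertices are

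- *distribution equivalent*, $G\equiv H$, if $\Theta(G)=\Theta(H)$;
- *closure equivalent*, $G\equiv_c H$, if these sets have the same Euclidean closure;
- *algebraically equivalent*, $G\equiv_a H$, if the same polynomials vanish on both sets.

Each relation implies the next. The first is the definition of Ghassami et al. (2020), and the second is the covariance equivalence of Johnson & Semnani (2025). The results of Sections 3 and 4 hold for both.

**Definition 2 (Gram Set).** A *family* $\mathcal A=(A_1,\dots,A_m)$ is a list of subsets of a finite set $U$, possibly empty or repeated. Its Gram set is
$$M(\mathcal A)=\{XX^\top: X\in\mathbb R^{U\times m},\text{ column }j\text{ of }X\text{ is supported in }A_j\text{ for all }j\}.$$

Gram sets are closed, because $\operatorname{tr}XX^\top=\|X\|_F^2$. Write $\mathcal A_G=(\mathrm{fa}(j))_j$. The *support matrix* $\xi_G$ has these sets as its columns. Invertible matrices with nonzero diagonal are dense in $L_G$, so the closure of $\Theta(G)$ is $M(\mathcal A_G)$.

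The proofs of the results below are in the Supplementary Materials.

## 3. Equivalence Beyond Support Rotations

A nontrivial *support rotation* (Ghassami et al., 2020, Proposition 3) either swaps two columns, or picks $i\in A_j\cap A_k$ and makes the replacement
$$(A_j,A_k)\ \longmapsto\ \big((A_j\cup A_k)\setminus\{i\},\ A_j\cup A_k\big).\tag{1}$$
The replacement is called a reduction, a reversible acute rotation, or an irreversible acute rotation when $|A_j\triangle A_k|$ is $0$, $1$, or larger, respectively. Theorem 1 of that paper asserts that $G\equiv H$ exactly when swaps and the first two kinds of replacement map $\xi_G$ to a subset of $\xi_H$, and also $\xi_H$ to a subset of $\xi_G$.

These three operations preserve the Gram set, so the condition is sufficient for $G\equiv_cH$. They are the two-column instances of a more general operation.

**Definition 3 (Lossless Rewrite).** A lossless rewrite of order $k$ replaces a subfamily $\mathcal B$ with $k$ members by a family $\mathcal B'$ with $k$ members such that $M(\mathcal B')=M(\mathcal B)$.

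For $\ell\ge3$, let $G_\ell$ consist of the cycle $1\to2\to\dots\to\ell\to1$ and a vertex $0$ that is a parent of every other vertex. Let $H_\ell$ be $G_\ell$ with the additional edge $1\to0$. Both have $p=\ell+1$ vertices.

**Theorem 1.** *For every $\ell\ge3$:*

*(a) $G_\ell\equiv H_\ell$.*

*(b) No sequence of support rotations, irreversible ones included, maps $\xi_{H_\ell}$ to a subset of $\xi_{G_\ell}$.*

*(c) No sequence of lossless rewrites of order less than $p$ maps $\mathcal A_{G_\ell}$ to $\mathcal A_{H_\ell}$.*

**Example 1.** With the vertices in the order $0,1,2,3$,
$$\xi_{G_3}=\begin{bmatrix}\times&\times&\times&\times\\0&\times&\times&0\\0&0&\times&\times\\0&\times&0&\times\end{bmatrix},\qquad
\xi_{H_3}=\begin{bmatrix}\times&\times&\times&\times\\\times&\times&\times&0\\0&0&\times&\times\\0&\times&0&\times\end{bmatrix}.$$
Rotations can move the extra entry of $\xi_{H_3}$ around the cycle but can never remove it. The two graphs are nevertheless equivalent.

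The example contradicts the necessity statements in Theorems 1 and 2 and Propositions 5 and 6 of Ghassami et al. (2020). Their proof decomposes an orthogonal matrix into Givens rotations and discards those that create no zero. Theorem 1 shows that these cannot be discarded.

## 4. Complexity of Equivalence

One might try to repair the criterion by adding moves for cycles. We now show that the obstruction is much more general. The first step allows us to work with arbitrary families, in which the number of sets is unrelated to the size of the ground set.

Given $\mathcal A=(A_1,\dots,A_m)$ on $U$ with $m\ge2$, define a DG $G(\mathcal A)$ as follows. It has vertices $u,u',u''$ for each $u\in U$, and further vertices $S=\{s_1,\dots,s_m\}$. Its edges are given by
$$\mathrm{fa}(u')=\{u'\}\cup S,\quad \mathrm{fa}(u'')=\{u''\}\cup S,\quad \mathrm{fa}(u)=\{u,u',u''\}\cup S,\quad \mathrm{fa}(s_j)=A_j\cup S.$$

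**Proposition 1.** *For families $\mathcal A,\mathcal A'$ on $U$ with $m\ge2$ members each,*
$$M(\mathcal A)=M(\mathcal A')\iff G(\mathcal A)\equiv G(\mathcal A')\iff G(\mathcal A)\equiv_c G(\mathcal A').$$

### 4.1 Gram Systems

Next, we turn redundancy of a column into a question about unbounded solution sets of quadratic equations.

**Definition 4 (Gram System).** A Gram system is a finite array whose positions are labeled *zero*, *pinned* or *free*, together with a set of *recorded* pairs $\{i,j\}$ of rows, where $i=j$ is allowed. The *support* of a row or column consists of its pinned and free positions. Row $i$ is *normed* if $\{i,i\}$ is recorded. Distinct normed rows must have disjoint supports.

A *state* is a real matrix that vanishes at the zero positions. Two states lie in the same *fiber* if they agree at every pinned position and give the same inner product to every recorded pair of rows.

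The system does not prescribe the pinned values or the inner products. Each state determines its own fiber.

**Definition 5 (Escaping, Confined).** A Gram system is *escaping* if, for a dense set of states $X$, the connected component of $X$ in its fiber is unbounded. It is *confined* if the fiber of some state is bounded.

**Proposition 2.** *From a Gram system one can compute in polynomial time a family $\mathcal A$ and an element $h$ of its ground set with the following property. The sets $M(\mathcal A,\varnothing)$ and $M(\mathcal A,\{h\})$ are equal if the system is escaping, and different if it is confined.*

The idea is to cover the unrecorded entries of $XX^\top$ by a positive semidefinite slack matrix. As $X$ runs off to infinity in its fiber, the slack must become singular, and at that moment it needs one column fewer.

**Example 2.** Take one column with two free entries $a,b$, and record only their product. The fibers $ab=\text{const}$ have unbounded components. The resulting family is the edge set of a triangle through $h$, and $\{h\}$ is redundant. This is the mechanism behind Example 1.

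### 4.2 Encoding Real Sentences via Gram Systems

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of sentences $\forall x\,\exists y\,\varphi(x,y)$ over the reals, with $\varphi$ quantifier-free. It contains NP, coNP and $\Pi_2^p$.

We use the following result of Schaefer & Štefankovič (2024, Corollary 1.3 of the arXiv version). It is $\forall\exists\mathbb R$-complete to decide sentences
$$\forall x\in[-1,1]^n\ \exists y\in[-1,1]^m:\ \varphi(x,y),\tag{2}$$
where $\varphi$ is built with $\wedge$ and $\vee$ from non-strict inequalities $f\ge0$, and each $f$ is an arithmetic term in the variables and the constants $0,1$.

**Proposition 3.** *From a sentence (2) one can compute in polynomial time a Gram system that is escaping if the sentence is true, and confined if it is false.*

The difficulty here is that escape must hold for a dense set of states, so no coefficient of any equation can be fixed in advance. The construction absorbs the unknown coefficients into a change of variables. Only $n$ ratios survive in the encoded equations, and they act as the universal variables.

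Combining the three propositions gives our main result.

**Theorem 2.** *Deciding $G\equiv H$ and deciding $G\equiv_cH$ are both $\forall\exists\mathbb R$-complete under polynomial-time many-one reductions. This remains true when $H$ is obtained from $G$ by adding one edge.*

**Corollary 1.** *Both problems are NP-hard, coNP-hard and $\Pi_2^p$-hard. Suppose that either relation is characterized by the existence of polynomially long sequences of graph transformations, each checkable in polynomial time. Then $\forall\exists\mathbb R=\mathrm{NP}=\mathrm{coNP}$.*

Thus neither the criterion of Verma & Pearl nor that of Chickering has an equally efficient counterpart for general DGs, unless standard complexity classes collapse.

## 5. Characterizing Algebraic Equivalence

We now consider only the equality constraints of a model, called hard constraints by Ghassami et al. (2020). These are central to structure learning: the consistency proof in that paper proceeds by showing that the estimate has the same hard constraints as the ground truth. Khorasani et al. (2026) give a formulation with Zariski closures.

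In this section, matrices in $L_G$ may be complex, and *generic* means outside a proper algebraic subset. For $Q\in L_G$, let
$$T_G(Q)=\{QD^\top+DQ^\top: D\in L_G\}$$
be the image of the differential of $Q\mapsto QQ^\top$.

**Definition 6 (Tangent Matching).** $H$ *matches* $G$ if for generic $Q\in L_G$ there is $R\in L_H$ with $T_H(R)=T_G(Q)$.

**Theorem 3.** *For arbitrary DGs, $G\equiv_aH$ if and only if $H$ matches $G$ and $G$ matches $H$.*

The criterion does not ask for $RR^\top=QQ^\top$, which is quadratic in $R$. The inclusion $T_H(R)\subseteq T_G(Q)$ is *linear* in $R$. This suggests the following test, with an integer parameter $N$.

1. Draw the entries of $Q\in L_G$ independently and uniformly from $\{1,\dots,N\}$.
2. Compute a rational basis of $K(Q)=\{R\in L_H: T_H(R)\subseteq T_G(Q)\}$.
3. Let $R$ be a combination of this basis with independent uniform coefficients from $\{1,\dots,N\}$. Check whether $\dim T_H(R)=\dim T_G(Q)$.
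4. Repeat with $G$ and $H$ exchanged. Accept if both checks succeed.

**Theorem 4.** *The test runs in time polynomial in $p$ and $\log N$, and it decides $G\equiv_aH$ with error probability at most $8p^6/N$.*

**Example 3.** Both directions are needed. Let $G:1\to2\to3$ and $H:1\to2\leftarrow3$. For generic $Q$, the space $T_G(Q)$ consists of all symmetric matrices with zero $(1,3)$ entry. It equals $T_H(I)$, so $H$ matches $G$. For generic $R$, the space $T_H(R)$ contains a matrix with nonzero $(1,3)$ entry, so $G$ does not match $H$.

## 6. Conclusion

Support rotations do not characterize distribution equivalence of linear Gaussian DGs, and deciding this relation is as hard as deciding an arbitrary $\forall\exists$ sentence over the reals. Agreement of the equality constraints, in contrast, has an exact criterion and an efficient randomized test for all DGs. The test can be used to compare a learned graph with a ground truth without enumerating an equivalence class.

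Our hard instances have 2-cycles and large in-degrees. We do not settle the complexity for bounded in-degree, or whether the rotation criterion is necessary when neither graph has a 2-cycle. A purely graphical form of Theorem 3 also remains open.

---

# Supplementary Materials

## A. Proof of Theorem 1

Let $W=\{1,\dots,\ell\}$, with indices modulo $\ell$. Both families contain the $\ell$ distinct triples $\mathrm{fa}(i)=\{0,i-1,i\}$, where $i-1$ is taken in $W$. The remaining member is $\{0\}$ for $G_\ell$ and $\{0,1\}$ for $H_\ell$.

**Part (a).** Clearly $\Theta(G_\ell)\subseteq\Theta(H_\ell)$. Let $\Theta=QQ^\top$ with $Q\in L_{H_\ell}$ invertible and with nonzero diagonal. For $i\in W$,
$$\Theta_{i,i+1}=Q_{i,i+1}Q_{i+1,i+1},\qquad \Theta_{ii}\ge Q_{ii}^2+Q_{i,i+1}^2,$$
and the entries of $\Theta_{WW}$ between non-consecutive vertices vanish. Consider the set of $x\in\mathbb R^W$ such that
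$$x_i\ge Q_{ii}^2\quad\text{and}\quad x_i+\Theta_{i,i+1}^2/x_{i+1}\le\Theta_{ii}\qquad\text{for all }i\in W.$$
It is compact and contains $(Q_{ii}^2)_i$. Choose a point of it that maximizes $\sum_i x_i$. If the second inequality were strict for some $i$, we could increase $x_i$, since this only relaxes the other inequalities. So all the second inequalities are equalities.

Define a $W\times W$ matrix $C$ by $C_{ii}=\sqrt{x_i}$ and $C_{i,i+1}=\Theta_{i,i+1}/\sqrt{x_{i+1}}$, with zeros elsewhere. Then $CC^\top=\Theta_{WW}$, so $C$ is invertible. Put
$$Q'=\begin{bmatrix}s&\Theta_{0W}C^{-\top}\\0&C\end{bmatrix},\qquad s^2=\Theta_{00}-\Theta_{0W}\Theta_{WW}^{-1}\Theta_{W0}>0.$$
This matrix lies in $L_{G_\ell}$, has nonzero diagonal, and satisfies $Q'Q'^\top=\Theta$.

**Part (b).** A support rotation never decreases the size of the largest column. A sequence ending in a subset of $\xi_{G_\ell}$ can therefore use (1) only when $|A_j\cup A_k|\le3$.

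Suppose the current family consists of the $\ell$ triples and one pair, as $\mathcal A_{H_\ell}$ does. Then (1) can be applied only to the pair and a triple containing it, and it returns that triple and a pair. So the support matrix always has $3\ell+2$ nonzero entries, whereas $\xi_{G_\ell}$ has $3\ell+1$.

**Part (c).** We show that the rewrites preserve the following property: the family consists of the $\ell$ triples and one set of size at most one. By including unchanged members in $\mathcal B$, we may assume that the order is exactly $\ell$.

For $x\neq0$, we have $xx^\top\in M(\mathcal B)$ if and only if $x$ is supported in a member of $\mathcal B$. Hence $\mathcal B$ and $\mathcal B'$ have the same maximal members. If $\mathcal B$ consists of the $\ell$ triples, then so does $\mathcal B'$.

Otherwise $\mathcal B$ consists of $\ell-1$ triples and the small set, so $\dim M(\mathcal B)\le3(\ell-1)+1$. These triples cover all vertices. Thus $\mathcal B'$ consists of the same triples and a subset of one of them.

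Suppose this subset contains a pair. List the pair first, then a triple containing it, and then the other triples moving outwards along the path that they form. Each set in the list has a vertex absent from all earlier sets. A matrix $X$ with exactly these column supports is determined by $XX^\top$ up to column signs: recover the last column from the row of $XX^\top$ at its new vertex, subtract its contribution, and repeat. So $\dim M(\mathcal B')\ge3(\ell-1)+2$, a contradiction. ∎

## B. Proof of Proposition 1

Let $W$ be the set of all vertices $u,u',u''$. The rows $W$ of a matrix in $L_{G(\mathcal A)}$ have the form $Q_W=[\,C\ \ X\,]$. Here $C$ is a $W\times W$ matrix with columns supported in the sets $\{u'\},\{u''\},\{u,u',u''\}$, and $X$ has columns supported in $A_1,\dots,A_m$. The rows $S$ are unrestricted.

The matrix $C$ is triangular in a suitable order, so it is invertible if its diagonal is nonzero. Let $\mathcal C$ be the set of matrices $CC^\top$ for such $C$. We pad matrices in $M(\mathcal A)$ with zeros to size $W\times W$.

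**Claim.** $\Theta(G(\mathcal A))=\{\Theta\succ0:\ \Theta_{WW}\in\mathcal C+M(\mathcal A)\}$.

*Proof.* The inclusion $\subseteq$ is immediate. Conversely, let $\Theta\succ0$ and $\Theta_{WW}=Q_WQ_W^\top$, where $Q_W=[\,C\ \ X\,]$ and $C$ has nonzero diagonal. Let the $m$ rows of $K$ be an orthonormal basis of $\ker Q_W$, and let $\Delta=\Theta_{SS}-\Theta_{SW}\Theta_{WW}^{-1}\Theta_{WS}\succ0$. For any $O\in SO(m)$, the rows
$$Q_S=\Theta_{SW}\Theta_{WW}^{-1}Q_W+\Delta^{1/2}OK$$
complete $Q_W$ to a matrix $Q\in L_{G(\mathcal A)}$ with $QQ^\top=\Theta$.

It remains to make the entries $Q_{s_js_j}$ nonzero. As $C$ is invertible, $\ker Q_W$ projects onto the coordinates $S$, so column $s_j$ of $K$ is nonzero. Hence $Q_{s_js_j}=c+a^\top Ob$ for a constant $c$ and nonzero vectors $a,b$. Since $m\ge2$, this is a nonconstant analytic function on the connected manifold $SO(m)$, and its zero set is nowhere dense. Some $O$ avoids all $m$ zero sets. ∎

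By the claim, $M(\mathcal A)=M(\mathcal A')$ implies $G(\mathcal A)\equiv G(\mathcal A')$, which implies $G(\mathcal A)\equiv_cG(\mathcal A')$.

Now assume closure equivalence, and let $P\in M(\mathcal A)$. Let $C_0$ have all its permitted entries equal to $1$. By the claim, the block diagonal matrix with blocks $C_0C_0^\top+P$ and $I_S$ lies in $\Theta(G(\mathcal A))$. It therefore equals $QQ^\top$ for some $Q\in L_{G(\mathcal A')}$, which gives
$$C_0C_0^\top+P=CC^\top+P',\qquad P'\in M(\mathcal A').$$
The entries $(u,u')$, $(u,u'')$ and $(u',u'')$ show that the three entries in column $u$ of $C$ have pairwise products $1$. So $C_{uu}^2=1$. The $U\times U$ blocks of $CC^\top$ and $C_0C_0^\top$ are then both the identity, and $P=P'$. Thus $M(\mathcal A)\subseteq M(\mathcal A')$, and the reverse inclusion follows by symmetry. ∎

## C. Proof of Proposition 2

A symmetric matrix *has pattern* $\Gamma$, for an undirected graph $\Gamma$, if its nonzero entries lie on the edges of $\Gamma$ or on the diagonal at vertices of $\Gamma$. We need the following lemma. Its first part is a form of the chordal decomposition of Agler et al. (1988).

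**Lemma 1.** *Let $\Gamma$ be a tree with edge family $E(\Gamma)$, and let $P\succeq0$ be indexed by its vertices and have pattern $\Gamma$. Then $P\in M(E(\Gamma),\{r\})$ for every vertex $r$. If $P$ is singular, then $P\in M(E(\Gamma))$.*

*Proof.* We use induction; the case of one vertex is clear. Let $z\ne r$ be a leaf with neighbor $j$.

If $P_{zz}>0$, subtract $P_{\cdot z}P_{z\cdot}/P_{zz}$, which has rank one and is supported on $\{z,j\}$. The remainder is a positive semidefinite matrix on $\Gamma-z$ with pattern $\Gamma-z$, and it is singular if $P$ is. Both statements follow by induction.

If $P_{zz}=0$, then row $z$ vanishes, and the first statement follows by induction. Applying it to $\Gamma-z$ with root $j$ also gives $P\in M(E(\Gamma-z),\{j\})\subseteq M(E(\Gamma))$. ∎

The first two steps below simplify the system. Each preserves both the property of being escaping and the property of being confined.

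**Step 1: Removing pinned positions.** For each column $c$ with a pinned position, add three unnormed rows $z_1,z_2,z_3$, each with one free position, in column $c$. Record the three pairs among them. Record $\{z_1,i\}$ for every pinned position $(i,c)$, and relabel these positions as free.

If the old rows move within an old fiber and the new rows stay fixed, the state stays in one new fiber. So escape is preserved.

Suppose $X^0$ has a bounded old fiber, and extend it by ones. In the new fiber, the three new entries of column $c$ have pairwise products $1$, so they all equal $1$ or all equal $-1$. Changing the sign of a column affects no inner product, so we may take them to be $1$. The formerly pinned entries then agree with $X^0$, and the old rows lie in the old fiber. Hence the new fiber is bounded.

**Step 2: Recording all pairs outside a forest.** Consider each unrecorded pair of distinct rows $i,j$ whose supports meet. They are not both normed, so we may assume that $j$ is unnormed. Add two unnormed rows $z,z'$ and a column $c$ that is free in rows $i,j,z,z'$ and zero elsewhere. The new rows have no other support.

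After doing this for all such pairs of old rows, record every pair of distinct rows except the pairs $\{j,z\}$ and $\{j,z'\}$. Apart from identically zero products, the new records are $\{i,j\},\{i,z\},\{i,z'\},\{z,z'\}$ for each new column.

For escape, take a state whose old part has an unbounded component and for which every $X_{ic}$ is nonzero. Such states are dense. Let the old part range over its component, keep $X_{ic},X_{zc},X_{z'c}$ fixed, and solve for the value of $X_{jc}$ that preserves the product of rows $i$ and $j$. This value depends continuously on the old part and enters no other record. We obtain a connected unbounded subset of the new fiber.

For confinement, extend $X^0$ by ones. In its new fiber $X_{ic}=X_{zc}=X_{z'c}=\pm1$. The new columns then add a constant to each recorded norm, and they add nothing to the other old records. So the old part lies in the bounded old fiber, and the record $\{i,j\}$ bounds $X_{jc}$.

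**Step 3: Adding the slack.** There are now no pinned positions, and the unrecorded pairs of distinct rows form a forest of stars on the unnormed rows. Add a zero row $h$ and join it to one vertex of each component of the forest, isolated vertices included. This gives a tree $\Gamma$ on the set $V$ consisting of $h$ and the unnormed rows. Two states $X,X'$ lie in the same fiber if and only if $XX^\top-X'X'^\top$ has pattern $\Gamma$.

Let $\mathcal A$ consist of the column supports and the edges of $\Gamma$. Clearly $M(\mathcal A,\varnothing)\subseteq M(\mathcal A,\{h\})$.

*Escaping case.* Let $\Theta=XX^\top+P$, where $X$ has an unbounded component and $P\in M(E(\Gamma),\{h\})$. For $X'$ in this component, $P(X')=\Theta-X'X'^\top$ has pattern $\Gamma$. View it as a $V\times V$ matrix.

Its least eigenvalue is nonnegative at $X'=X$. It is negative for some $X'$, because $\operatorname{tr}P(X')=\operatorname{tr}\Theta-\|X'\|_F^2$. By connectedness it is zero for some $X'$, and Lemma 1 gives $\Theta\in M(\mathcal A,\varnothing)$. Such $\Theta$ are dense in $M(\mathcal A,\{h\})$ and Gram sets are closed, so the two Gram sets are equal.

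*Confined case.* Let $X^0$ have a bounded fiber, and put $\Theta=X^0(X^0)^\top+\lambda I_V$ with $\lambda>0$. By Lemma 1, $\Theta\in M(\mathcal A,\{h\})$.

Suppose $\Theta=XX^\top+P$ for a state $X$ and some $P\in M(E(\Gamma))$. Then $X$ lies in the fiber of $X^0$, so $\|P-\lambda I_V\|$ is bounded independently of $\lambda$. For large $\lambda$, the rank of $P$ is therefore $|V|$. This is impossible, since $\Gamma$ has $|V|-1$ edges. Hence $\Theta\notin M(\mathcal A,\varnothing)$. ∎

## D. Proof of Proposition 3

We first put sentence (2) in a homogeneous form. We may assume $n\ge1$.

**Lemma 2.** *One can compute in polynomial time a system of equations in unknowns $Y=(Y_0,\dots,Y_k)$, $k\ge1$, with parameters $\rho\in\mathbb R^n$, consisting of*

- *(L) equations $\sum_{a\in I}Y_a=0$, for index sets $I$;*
- *(P) equations $\rho_iY_{a_i}+Y_{b_i}=0$ with $a_i\ne b_i$, one for each $i\le n$;*
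- *(Q) equations $Y_aY_d=Y_bY_c$, where indices may repeat.*

*If (2) is true, the system has a nonzero real solution for every $\rho$. If (2) is false, then for some $\rho$ with nonzero coordinates it has no nonzero real solution.*

*Proof.* In $\varphi$, replace each atom $f\ge0$ by $f$, each conjunction by $a+b-|a-b|$, and each disjunction by $a+b+|a-b|$, where $a,b$ are the values of the two subformulas. This defines a continuous function $\psi$ such that $\varphi$ holds exactly when $\psi\ge0$. Consider the equations
$$\rho_is_i+t_i=0,\quad s_i^2+t_i^2=1,\quad x_i=s_i^2-t_i^2,\quad y_j^2+d_j^2=1,\quad \psi(x,y)=e^2.\tag{3}$$
They force $x_i=(1-\rho_i^2)/(1+\rho_i^2)$. They are solvable exactly when $\varphi(x,y)$ holds for this $x$ and some $y\in[-1,1]^m$.

If (2) is true, then (3) is solvable for all $\rho$. If (2) is false, the set of $x\in[-1,1]^n$ with $\max_y\psi(x,y)<0$ is nonempty and relatively open. It therefore meets $(-1,1)^n$, and (3) is unsolvable for some $\rho$ with nonzero coordinates.

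Introduce an unknown for each intermediate value in (3). Express $u=|c|$ by $u^2=c^2$ and $u=v^2$, with $v$ new. Obtain negatives and copies of unknowns from equations $z+z'=0$. The result is a system of polynomial size, solvable for the same $\rho$. Apart from $\rho_is_i+t_i=0$, each equation has the form $z=z'z''$, or says that a sum of distinct unknowns, possibly plus $1$, is zero.

A term of length $l$ has absolute value at most $2^l$ on the cube, and each connective computes twice a minimum or twice a maximum. So we can compute a polynomially bounded $L$ such that $|z|\le2^L$ for every unknown $z$ in every solution.

Using only linear equations of the stated kind, create by repeated doubling an unknown $\kappa$ equal to $-2^{L+1}$. For each unknown $z$ that was present before the doubling, add unknowns $z_+,z_-$ and equations
$$z^2=z_+z_-,\qquad z_++z_-+\kappa=0.$$
These are solvable whenever $|z|\le2^L$, so solvability is unchanged.

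Finally, homogenize with a new unknown $Y_0$. All equations are now of types (L), (P), (Q). Solutions with $Y_0\ne0$ are the nonzero multiples of the affine solutions. If $Y_0=0$, then $\kappa$ and all unknowns used in the doubling vanish. Hence $z^2=-z_+^2$, and $z=z_+=z_-=0$ for every $z$. So only the zero solution has $Y_0=0$. ∎

**Step 1: Tests.** Number the equations (Q) by $j=1,\dots,J$. Introduce vectors $Z\in\mathbb R^{k+1}$ and $w^0,\dots,w^J\in\mathbb R^2$, and write $g=(Y,Z,w^0,\dots,w^J)$. The *tests* $m_1(g),\dots,m_q(g)$ are the following polynomials:

- the left-hand side of each equation (L) and (P);
- $w^0_1Y_a+w^0_2Z_a$, for each $a=0,\dots,k$;
- $w^j_1Y_a+w^j_2Z_b$ and $w^j_1Y_c+w^j_2Z_d$, where $Y_aY_d=Y_bY_c$ is the $j$-th equation (Q).

By an *ellipsoid* we mean the image of the unit sphere under an invertible linear map.

**Lemma 3.** *Let $\mathcal E$ be any product of ellipsoids, one for each of $Y,Z,w^0,\dots,w^J$. For a given $\rho$, the tests have a common zero on $\mathcal E$ if and only if the system of Lemma 2 has a nonzero solution.*

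*Proof.* At a common zero on $\mathcal E$, all the vectors are nonzero. The relation $w^0_1Y+w^0_2Z=0$ gives $Z=\lambda Y$ with $\lambda\ne0$. Since $w^j\ne0$, its two tests give $0=Y_aZ_d-Z_bY_c=\lambda(Y_aY_d-Y_bY_c)$. So $Y$ is a nonzero solution.

Conversely, take multiples $Y$ and $Z$ of a nonzero solution that lie on their respective ellipsoids. For each $j\ge0$, the tests involving $w^j$ are linear in $w^j$ and have rank at most one. They therefore vanish at a point of the ellipsoid of $w^j$. ∎

**Step 2: Gates and wires.** We now build the Gram system. Positions that are not mentioned are zero, and only the pairs mentioned are recorded. Begin with a *source column*.

For each vector $\gamma\in\{Y,Z,w^0,\dots,w^J\}$, add an *input column* $(\gamma,a)$ for each coordinate $a$ of $\gamma$, and an *output column* $o_\gamma$. Add a normed row, the *gate* $\gamma$, which is free in these input columns and pinned in $o_\gamma$. The gates have disjoint supports and will be the only normed rows.

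A *wire* from column $c$ to column $c'$ is a row pinned in these two columns. Each input column receives one *standard wire*:

- $(Y,a)$ and $(Z,a)$ from the source column;
- $(w^j,1)$ from $o_Y$;
- $(w^j,2)$ from $o_Z$.

For each $i\le n$, add an *extra wire* from the source column to $(Y,a_i)$.

Call a state *regular* if all its pinned and free entries are nonzero. Regular states are dense. In the fiber of a regular state, a wire $\omega$ from $c$ to $c'$ has a constant nonzero *gain* $-X_{\omega c}/X_{\omega c'}$. Let $\beta_{\gamma,a}$ be the gain of the standard wire into $(\gamma,a)$, and define
$$\gamma_a=-\beta_{\gamma,a}\frac{X_{\gamma,(\gamma,a)}}{X_{\gamma,o_\gamma}},\qquad
\rho_i=\frac{\text{gain of the }i\text{-th extra wire}}{\beta_{Y,a_i}}.\tag{4}$$
This identifies the free entries of the gates with the coordinates of $g$. The recorded norms say exactly that $g$ lies in a product $\mathcal E$ of ellipsoids. Each vector has at least two coordinates, so $\mathcal E$ is compact and path-connected.

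**Step 3: Probes.** A *probe* for a test $m$ is a new row $v$. It is free in the source column, and in the columns $(\gamma,a)$ and $o_\gamma$ for every coordinate $\gamma_a$ that occurs in $m$. Record $v$ with each of these gates $\gamma$, and with the standard wire into each of these input columns. There is one exception: for the test $\rho_iY_{a_i}+Y_{b_i}$, use the $i$-th extra wire in place of the standard wire into $(Y,a_i)$.

In the fiber of a regular state, the record with a wire from $c$ to $c'$ and the record with a gate $\gamma$ read
$$v_{c'}=\text{gain}\cdot v_c+\text{const},\qquad
v_{o_\gamma}=-\sum_a\frac{X_{\gamma,(\gamma,a)}}{X_{\gamma,o_\gamma}}\,v_{(\gamma,a)}+\text{const}.$$
Let $\mathrm{in}(v)$ be the entry of $v$ in the source column. The records form a triangular system with one equation for each other free entry of $v$. They place no restriction on $g$ and $\mathrm{in}(v)$, and they determine the other entries as polynomials in these.

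Let $\mathrm{out}(v)$ be the entry in column $o_{w^j}$ if the test involves $w^j$, and the entry in $o_Y$ otherwise. Substituting (4) gives
$$\mathrm{out}(v)=m(g)\,\mathrm{in}(v)+(\text{a polynomial in }g).\tag{5}$$
For each test $m_e$, $e=1,\dots,q$, we add two probes $v_e$ and $v'_e$.

**Step 4: Links.** Let $u_1,\dots,u_s$ be free entries of probes, with $u_i$ at position $(r_i,c_i)$. A *link* on these entries consists of new rows $\ell_1,\dots,\ell_s,\sigma,\sigma'$ and new columns $c_i',c_i''$, $i\le s$, with

- free positions $(\ell_i,c_i')$ and $(\sigma,c_i'')$;
- pinned positions $(\ell_i,c_i)$, $(r_i,c_i')$, $(\ell_i,c_i'')$, $(\sigma,c_i')$ and $(\sigma',c_i'')$;
- recorded pairs $\{r_i,\ell_i\}$, $\{\ell_i,\sigma\}$ and $\{\sigma,\sigma'\}$.

No earlier record changes, because each new column meets only one earlier row, and that row is unnormed. The new records are
$$X_{\ell_ic_i}u_i+X_{r_ic_i'}X_{\ell_ic_i'},\qquad
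X_{\sigma c_i'}X_{\ell_ic_i'}+X_{\ell_ic_i''}X_{\sigma c_i''},\qquad
\sum_iX_{\sigma'c_i''}X_{\sigma c_i''}.$$
In the fiber of a regular state, the first two determine the new free entries as affine functions of $u_i$ with nonzero slope. The third then imposes one equation
$$\sum_i\mu_iu_i=\text{const},\qquad\mu_i\ne0.$$
The coefficients $\mu_i$ depend only on the pinned entries of this link. They take any prescribed nonzero values for suitable $X_{\sigma'c_i''}$.

We complete the Gram system with the following links:

- one on $\mathrm{in}(v_1)$ and $\mathrm{in}(v_e)$, for each $e\ge2$;
- one on $\mathrm{out}(v_e)$ and $\mathrm{in}(v_e')$, for each $e$;
- a final one on $\mathrm{out}(v_1'),\dots,\mathrm{out}(v_q')$.

The construction takes polynomial time.

**Step 5: The fibers.** Fix a regular state, and write $t=\mathrm{in}(v_1)$. Set aside the equation imposed by the final link. The remaining records allow any $(g,t)\in\mathcal E\times\mathbb R$, and they determine all other free entries as polynomials in $(g,t)$.

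Applying (5) twice, $\mathrm{out}(v_e')$ is a nonzero constant times $m_e(g)^2\,t$, plus a polynomial in $g$. The fiber is therefore the graph of a polynomial map over the set
$$\mathcal F=\{(g,t)\in\mathcal E\times\mathbb R:\ a(g)\,t+b(g)=0\},\qquad a(g)=\sum_{e=1}^q\alpha_e\,m_e(g)^2.$$
Here $b$ is a polynomial, and the $\alpha_e$ are nonzero constants that can be prescribed through the final link.

*Suppose (2) is false.* Choose a regular state whose extra wires realize the vector $\rho$ given by Lemma 2, and in which all $\alpha_e=1$. By Lemma 3, $a>0$ on the compact set $\mathcal E$. So $t=-b/a$ is bounded on $\mathcal F$, and the fiber is bounded. The system is confined.

*Suppose (2) is true.* Take any regular state, with coordinates $(g_0,t_0)\in\mathcal F$. Whatever $\rho$ and $\mathcal E$ are, Lemmas 2 and 3 give a common zero of the tests on $\mathcal E$. The polynomial $a$ vanishes there, whatever the $\alpha_e$ are. Follow a path $g(\tau)$ in $\mathcal E$ from $g_0$ to this point, and let $\tau^*$ be the first time at which $a(g(\tau))=0$.

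If $\tau^*=0$, then $b(g_0)=0$, and the line $\{g_0\}\times\mathbb R$ lies in $\mathcal F$.

Otherwise $t(\tau)=-b(g(\tau))/a(g(\tau))$, for $0\le\tau<\tau^*$, defines a curve in $\mathcal F$ starting at $(g_0,t_0)$. If the curve is unbounded, so is the component of $(g_0,t_0)$. If it is bounded, it accumulates at a point $(g(\tau^*),t^*)$, which lies in that component because $\mathcal F$ is closed. Then $b(g(\tau^*))=0$, and the component contains the line $\{g(\tau^*)\}\times\mathbb R$.

In all cases the component is unbounded, so the system is escaping. ∎

## E. Proof of Theorem 2

**Membership.** The inclusion $M(\mathcal A_G)\subseteq M(\mathcal A_H)$ is the sentence
$$\forall Q\in L_G\ \exists R\in L_H:\ QQ^\top=RR^\top.$$
The inclusion $\Theta(G)\subseteq\Theta(H)$ is the sentence
$$\forall Q\in L_G\ \forall P\ \exists R\in L_H:\ \Big(QP=I\wedge\bigwedge_jQ_{jj}\ne0\Big)\Rightarrow\Big(QQ^\top=RR^\top\wedge\bigwedge_jR_{jj}\ne0\Big).$$
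Both have polynomial length. A conjunction of two $\forall\exists$ sentences can be written as one, so both problems lie in $\forall\exists\mathbb R$.

**Hardness.** Given a sentence (2), apply Proposition 3 and then Proposition 2. The sentence is true if and only if $M(\mathcal A,\varnothing)=M(\mathcal A,\{h\})$. Let $G=G(\mathcal A,\varnothing)$ and $H=G(\mathcal A,\{h\})$. By Proposition 1, this equality is equivalent to $G\equiv H$, and also to $G\equiv_cH$. The two graphs differ only by the edge from $h$ to the last vertex of $S$. ∎

## F. Proof of Corollary 1

A real variable can encode a Boolean one through its sign, so $\Pi_2^p\subseteq\forall\exists\mathbb R$. The hardness statements now follow from Theorem 2. Sequences as in the statement would be NP certificates for a $\forall\exists\mathbb R$-complete problem. This would give $\mathrm{NP}\cup\mathrm{coNP}\subseteq\forall\exists\mathbb R\subseteq\mathrm{NP}$, so the three classes would coincide. ∎

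## G. Proof of Theorem 3

Let $\mathcal V_G$ be the Zariski closure of $\Theta(G)$ in the complex symmetric matrices. Then $G\equiv_aH$ means $\mathcal V_G=\mathcal V_H$. The real matrices defining $\Theta(G)$ are Zariski dense in the complex space $L_G$. Hence $\mathcal V_G$ is the closure of $\{QQ^\top:Q\in L_G\}$, an irreducible cone. Let $d_G$ be its dimension.

In characteristic zero, the maximal rank of the differential of a polynomial map equals the dimension of its image. So $\dim T_G(Q)\le d_G$ for all $Q$. Let $O_G$ be the set of $Q$ for which equality holds and $QQ^\top$ is a smooth point of $\mathcal V_G$. It is nonempty and Zariski open. For $Q\in O_G$, the space $T_G(Q)$ is the tangent space of $\mathcal V_G$ at $QQ^\top$.

**Only if side.** Let $\mathcal V_G=\mathcal V_H=\mathcal V$. The image of $O_H$ is constructible and dense in $\mathcal V$, so it contains a nonempty Zariski open subset of $\mathcal V$. For generic $Q\in O_G$ there is thus $R\in O_H$ with $RR^\top=QQ^\top$. Both $T_G(Q)$ and $T_H(R)$ are the tangent space of $\mathcal V$ at this point. So $H$ matches $G$, and by symmetry $G$ matches $H$.

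**If side.** Matching in both directions gives $d_G\le d_H\le d_G$. If this common dimension is $p(p+1)/2$, both varieties are the whole space and we are done.

Otherwise we use duality. For an irreducible complex cone $\mathcal V$, let $\mathcal V^*$ be the closure of the set of linear forms that vanish on the tangent space at some smooth point of $\mathcal V$. The biduality theorem (Gelfand et al., 1994, Chapter 1, Theorem 1.1) states that $\mathcal V^{**}=\mathcal V$ if $\mathcal V$ is neither zero nor the whole space.

Let $Q\in O_G$ be generic, choose $R\in L_H$ with $T_H(R)=T_G(Q)$, and let $\Lambda$ be a linear form vanishing on this space. Choose $R_\nu\in O_H$ converging to $R$. The differential has the same rank $d_H$ at $R$ and at every $R_\nu$, so $T_H(R_\nu)\to T_H(R)$ in the Grassmannian. Hence $\Lambda$ is a limit of forms vanishing on the spaces $T_H(R_\nu)$, and $\Lambda\in\mathcal V_H^*$.

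The points $QQ^\top$ used here are dense in the smooth locus of $\mathcal V_G$, on which the tangent space varies continuously. Therefore $\mathcal V_G^*\subseteq\mathcal V_H^*$. By symmetry the two duals are equal, and biduality gives $\mathcal V_G=\mathcal V_H$. ∎

## H. Proof of Theorem 4

The space $K(Q)$ is defined by the linear equations $\Lambda(RD^\top+DR^\top)=0$ in $R$. Here $D$ runs through the standard basis of $L_H$, and $\Lambda$ runs through a basis of the forms vanishing on $T_G(Q)$. Each step of the test is thus exact linear algebra on rational matrices of polynomial size, which proves the bound on the running time.

Let $r(Q)=\max\{\dim T_H(R):R\in K(Q)\}$. Some $R\in L_H$ satisfies $T_H(R)=T_G(Q)$ if and only if $r(Q)=\dim T_G(Q)$. We show that both numbers are constant outside a hypersurface of degree at most $3p^6$.

Consider a matrix with at most $p^2$ columns whose entries are polynomials in $Q$ of degree at most $e$. Let $\delta$ be a minor of maximal order that is not identically zero, with $\delta=1$ if the matrix is zero. By Cramer's rule, there are polynomial vectors that form a basis of the kernel wherever $\delta(Q)\neq0$. These vectors and $\delta$ have degree at most $p^2e$.

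Apply this first to the equations for $\Lambda$, with $e=1$. We obtain $\delta_1$ and a basis of forms, of degree at most $p^2$. Apply it next to the resulting equations for $R$, with $e=p^2$. We obtain $\delta_2$ and matrices $R_i(Q)$, of degree at most $p^4$, which form a basis of $K(Q)$ wherever $\delta_1\delta_2\ne0$.

Now consider the matrix of the map $D\mapsto RD^\top+DR^\top$ at $R=\sum_ic_iR_i(Q)$. Let $r\le p^2$ be the largest order of a minor that is not identically zero in $(Q,c)$. View one such minor as a polynomial in $c$, and let $\delta_3(Q)$ be a nonzero coefficient. Then $\deg\delta_3\le p^6$.

Wherever $\delta_1\delta_2\delta_3\ne0$, we have $\dim T_G(Q)=d_G$ and $r(Q)=r$. In particular, $H$ matches $G$ if and only if $r=d_G$.

A nonzero polynomial of degree $d$ vanishes at a uniform point of a grid with side $N$ with probability at most $d/N$ (Schwartz, 1980). So step 1 draws a zero of $\delta_1\delta_2\delta_3$ with probability at most $3p^6/N$. For any other $Q$, some minor of order $r$ is a nonzero polynomial of degree at most $p^2$ in the coefficients drawn in step 3. That step therefore attains $\dim T_H(R)=r$ except with probability at most $p^2/N$.

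Each of the two checks thus decides its matching condition with error probability at most $4p^6/N$. The result follows from Theorem 3. ∎
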